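# WORST-CASE LENGTH OF THE EQUALIZING PATH FOR RELAXED SCHEDULES ON UNRELATED PROCESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract** The linear programming relaxation of the problem of scheduling $n$ tasks on $m=d+1\ge3$ unrelated processors is studied as the speed of one processor varies. For processing times in general position, $\binom{n+d-1}{d}$ spanning trees are candidates to support an optimum solution. Let $N(m,n)$ be the largest number of them that actually do so for some speed. For $m=3$ all candidates can occur. For fixed $m$ and $n\to\infty$ it is proved that
$$(1-o(1))\frac{n^d}{d^d\,d!}\;\le\; N(m,n)\;\le\;(2+o(1))\frac{n^d}{(d!)^2}.$$
Thus the exponent is the largest possible, and yet at most a fraction $2/d!+o(1)$ of the candidates can occur. The lower bound applies to the path in Numata's constructive existence proof. It also applies to every direct search that starts at the center of the simplex and shrinks only the cones of currently most loaded processors. Both bounds carry over to transportation problems in which all sinks but one have a common variable demand.

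## 1. Introduction

Let $T_1,\dots,T_n$ be independent tasks and $P_0,\dots,P_d$ be $m=d+1$ unrelated processors. Task $T_i$ takes time $\mu_{ij}>0$ on $P_j$. In the relaxed problem a task may be divided among the processors, and the largest load is to be minimized. Approximate algorithms for undivided tasks start from this relaxation [6,9].

Numata [8] showed that the optimum relaxed solution is described by one point $\vec\alpha$ of the unit simplex, which divides the simplex into $m$ cones. His constructive proof keeps all processors but one evenly loaded and lowers their common load continuously. He also sketched a direct search which repeatedly shrinks the cone of a most loaded processor. He expected it to be faster than general methods and left its completion for general $m$ open. We ask how short these two processes can be in the worst case. It turns out that both must visit optimum solutions of the problems in which one processor has a different speed, so we count these solutions.

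Exponential examples for parametric linear programs are classical [2,7]. For network flows they go back to Zadeh [12]. Ruhe [11] adapted his example to generalized networks, and Disser and Skutella [4] gave a simpler gadget, which spends two nodes on each digit of a counter. In fixed dimension, Rörig, Witte and Ziegler [10] constructed $m$-dimensional zonotopes with $n$ zones whose plane sections have $\Theta(n^{m-1})$ vertices. They choose the directions of their segments freely, whereas a task can only transfer load between processors. For our problem the best upper bound we know of is the total number $\binom{n+d-1}{d}$ of candidates [1,3].

Our lower bound borrows the idea of a counter on nested scales from [10,12], and realizes it with one processor for each digit. This gives the exponent $m-1$, but the example visits only about a fraction $d^{-d}$ of the candidates. Our main result is that such a loss is unavoidable: for fixed $m$ and large $n$, no instance visits more than about a fraction $2/d!$. The two fractions differ by a factor of at most $e^d$.

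In section 2 we recall the description by cones. In section 3 we define the points to be counted and state the two bounds, which are proved in section 4. Section 5 applies them to direct search and to the transportation problem.

## 2. Preliminaries

A *partition* is a matrix $X=(X_{ij})\ge0$ with $\sum_jX_{ij}=1$ for every $i$. The *load* of $P_j$ is $L_j(X)=\sum_i\mu_{ij}X_{ij}$, and $X$ is *even* if all loads are equal. The relaxed problem is
$$\text{minimize } \max_j L_j(X)\ \text{ over all partitions } X. \tag{2.1}$$

We use logarithmic coordinates $p_{ij}=\log\mu_{ij}$ and $x_j=\log\alpha_j$. Only differences of the $x_j$ matter, and we take $x_0=0$ unless stated otherwise. The processors whose cones contain $T_i$ form the set
$$M_i(x)=\{\,j \mid p_{ij}-x_j\le p_{ik}-x_k\ \text{ for all } k\,\}.$$
It follows from the definition that
$$c\in M_i(x)\ \text{ and }\ x'_c-x'_k>x_c-x_k\ \ (\forall k\ne c)\quad\Longrightarrow\quad M_i(x')=\{c\}. \tag{2.2}$$
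A partition is *$x$-simple* if $X_{ij}>0$ only when $j\in M_i(x)$. By [8, Theorem 2 and section 4.1], a partition is optimum for (2.1) if and only if it is even and $x$-simple for some $x$.

Let $G(x)$ be the bipartite graph joining $T_i$ to $P_j$ when $j\in M_i(x)$. The instance is in *general position* if every $G(x)$ is a forest. A cycle forces a nontrivial linear equation on the $p_{ij}$, so almost all instances are in general position.

We call $x$ a *vertex* if $G(x)$ is a spanning tree. The tree determines $x$. In general position these points are the vertices of a nondegenerate dual transportation polyhedron, and their number is exactly [1,3]
$$\binom{n+d-1}{d}. \tag{2.3}$$

When $m=2$ there are $n$ vertices, one for each task, and each is optimum for some speed of $P_0$. From now on we assume $m\ge3$.

## 3. Definitions and Theorems

A vertex $x$ is called a *station* if some $x$-simple partition $X$ is positive on every edge of $G(x)$ and satisfies
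$$L_1(X)=L_2(X)=\cdots=L_d(X).$$
We fix one such partition for each station and call the common load its *level* $y(x)$. Let $N(m,n)$ be the maximum number of stations of an instance in general position.

Running $P_0$ at speed $\lambda$ divides all $\mu_{i0}$ by $\lambda$. This translates the vertices and leaves their trees unchanged. The partition of a station becomes even for $\lambda=L_0(X)/y(x)$. Hence, in general position, the trees of the stations are exactly the spanning trees that are the support of an optimum solution of (2.1) for some speed of $P_0$.

**Theorem 1.** *For $m=d+1\ge3$ and $n\ge d^2+d$,*
$$N(m,n)\ \ge\ \prod_{l=1}^{d}\left\lfloor\frac{n-d}{d\,l}\right\rfloor .$$
*Moreover $N(3,n)=n(n+1)/2$ for every $n$. That is, for three processors every vertex can be a station.*

**Theorem 2.** *For fixed $m=d+1\ge3$ and $n\to\infty$,*
$$N(m,n)\ \le\ \frac{2\,n^d}{(d!)^2}+O\!\left(n^{d-1/(2d+1)}\right).$$

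For fixed $m$ the product in Theorem 1 is $(1-o(1))\,n^d/(d^d d!)$. So the two leading constants differ by the factor $2d^d/d!\le e^d$. Theorem 2 is asymptotically exact for $m=3$. For $m=4$ it says that at most about one third of the vertices can be stations.

## 4. Proofs

Stations have the following three properties, which are proved in the Appendix. The first is a form of the monotonicity property P1 of [8]. Inequalities between points are coordinatewise.

**[S1].** *Let $x$ be a station and $X'$ an $x'$-simple partition. If $L_j(X')\le y(x)$ for all $j\ge1$, then $x'\le x$. If $L_j(X')\ge y(x)$ for all $j\ge1$, then $x'\ge x$.*

Thus distinct stations have distinct levels. We write $x\prec x'$ when $y(x)<y(x')$. In that case $x\le x'$.

**[S2].** *If $x\prec x'$, then for every $c\ge1$ there is a task $T_i$ with $c\in M_i(x')$ and $M_i(x)\ne\{c\}$.*

**[S3].** *A station keeps its tree and remains a station under all sufficiently small changes of the $\mu_{ij}$ and of its level. The point and its partition change continuously.*

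By S3, the examples below need not be in general position, since they can be perturbed afterwards.

### 4.1 Proof of Theorem 1

**Lemma 1.** *For any positive integers $k_0,\dots,k_{d-1}$ there is an instance with $d+\sum_a(d-a)k_a$ tasks and at least $\prod_a k_a$ stations.*

**proof of Lemma 1 :** Put $S_{d-1}=1$ and $S_{a-1}=m\,k_aS_a$ for $a=d-1,\dots,1$. For any digits $s_a\in\{0,\dots,k_a-1\}$, backward induction gives
$$\sum_{a\ge b}s_aS_a\le k_bS_b-1\qquad(0\le b\le d-1). \tag{4.1}$$

Fix $\epsilon>0$. For $0\le a<b\le d$ and $0\le s<k_a$ we create a task $T(a,b,s)$. It takes time $S_a$ on $P_b$ and time $S_ae^{-\gamma}$ on $P_a$, where
$$\gamma=\epsilon sS_a\quad\text{if } b=a+1,\qquad \gamma=\epsilon\left(s+\tfrac12\right)S_a\quad\text{if } b\ge a+2.$$
This task prefers $P_b$ to $P_a$ exactly when $x_b-x_a>\gamma$.

Put $R_b=(d-b)k_bS_b$ for $1\le b<d$ and $R_d=0$, and take $D>\max_bR_b$. For each $b\ge1$ we add a task of time $D-R_b$ on $P_b$. All unspecified times are so large that they give no edge of $G(x)$ at the finitely many points used below.

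Given digits $s_0,\dots,s_{d-1}$, consider the point
$$x_b=\epsilon\sum_{a<b}s_aS_a .$$
We have $x_{a+1}-x_a=\epsilon s_aS_a$. For $b\ge a+2$, (4.1) shows that
$$\epsilon s_aS_a\le x_b-x_a<\epsilon\left(s_a+\tfrac12\right)S_a .$$
Hence $T(a,b,s)$ belongs only to $P_b$ if $s<s_a$. The task $T(a,a+1,s_a)$ is shared by $P_a$ and $P_{a+1}$. Every other $T(a,b,s)$ belongs only to $P_a$. So $G(x)$ is a spanning tree.

Let $\theta_a$ be the fraction of $T(a,a+1,s_a)$ given to $P_{a+1}$. For $b\ge1$,
$$L_b=D-R_b+\sum_{a<b}s_aS_a+\theta_{b-1}S_{b-1}+r_b ,$$
where $r_b$ is the load left on $P_b$ by the tasks $T(b,\cdot,\cdot)$. Here $r_d=0$. For $b<d$, the only fraction on which $r_b$ depends is $\theta_b$, and $0\le r_b\le R_b$ when $0\le\theta_b\le1$.

The load $L_b$ equals $y=D+\frac12+\sum_a s_aS_a$ if and only if
$$\theta_{b-1}S_{b-1}=\tfrac12+\sum_{a\ge b}s_aS_a+R_b-r_b .$$
We solve these equations for $b=d,d-1,\dots,1$. First $\theta_{d-1}=\frac12$. For $b<d$ the right side is positive, and by (4.1) it is less than $(d-b+1)k_bS_b\le S_{b-1}$. So every $\theta_a$ lies in $(0,1)$, and $x$ is a station. Different digits give different points. □

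Take $k_a=\lfloor (n-d)/(d(d-a))\rfloor$, and fill up to $n$ tasks with tasks that belong only to $P_0$ at all these points. This proves the first assertion of Theorem 1.

Now let $m=3$. For $h=1,\dots,n$ put
$$(\mu_{h0},\mu_{h1},\mu_{h2})=(1,\ 10^h,\ 10^h\rho_h),\qquad \rho_h=1+(-1)^h\frac{h}{2n}\in\left[\tfrac12,\tfrac32\right].$$
Fix $1\le i\le j\le n$. The numbers $f_h=10^h\min(1,\rho_h/\rho_i)$ lie in $[10^h/3,10^h]$, so they increase strictly with $h$. Take $\vec\alpha$ proportional to $(1/f_j,\,1,\,\rho_i)$. Then the tasks after $T_j$ belong only to $P_0$, and those before $T_j$ do not belong to $P_0$. Only $T_i$ and $T_j$ are shared. We shall use the fact that the tasks before any $T_h$ put less than $10^h/6$ on each of $P_1,P_2$.

If $i=j$, then $T_j$ is shared by all three processors. Positive fractions of it, each at most $1/3$, bring both $L_1$ and $L_2$ to $10^j/6$. So the point is a station.

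If $i<j$, then $T_i$ is shared by $P_1$ and $P_2$. The task $T_j$ is shared by $P_0$ and $P_u$, where $u=1$ for even $j$ and $u=2$ for odd $j$. Let $w=3-u$, and give $9/10$ of $T_i$ to $P_w$. The task $T_{j-1}$ either is $T_i$ or belongs only to $P_w$. Therefore, before $T_j$ is placed,
$$L_u<\left(0.15+\tfrac16\right)10^{j-1}<0.45\cdot10^{j-1}\le L_w<10^j/6<\mu_{ju}.$$
A fraction of $T_j$ in $(0,1)$ makes the two loads equal, so this point too is a station.

These $n(n+1)/2$ stations have different trees. With S3 and (2.3), this completes the proof of Theorem 1. □

### 4.2 Proof of Theorem 2

In Lemma 1, each step of digit $a$ sends one task to each of the $d-a$ later processors, although only one of these tasks is shared at the stations counted there. We show that this waste is forced in every instance. We then combine the wasted tasks into $d!$ vertices for each typical station, and show that almost no vertex is obtained more than twice.

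Fix an instance in general position and an integer $K$ with $1\le K\le n$. Constants in $O(\cdot)$ depend only on $m$.

At a vertex we have $\sum_i(|M_i(x)|-1)=d$, and the vertex is determined by its shared tasks and their sets $M_i(x)$. So only $O(n^{d-1})$ vertices have fewer than $d$ shared tasks. At any other vertex, each of $d$ tasks joins two processors. These pairs form a tree on the processors, called the *shape* of the vertex. A vertex of given shape is determined by the $d$ differences $x_k-x_j$ along its edges. Each difference takes one of the $n$ values $p_{ik}-p_{ij}$, which are distinct by general position.

**Lemma 2.** *All but $O(n^{d-1})$ stations have as their shape a path starting at $P_0$.*

**proof of Lemma 2 :** Any other shape has two leaves $j,k\ne0$. Fix the shape and the differences along the $d-2$ edges not incident with $j$ or $k$. Then only $x_j$ and $x_k$ vary, each over $n$ values. By S1 the stations form a chain in this $n\times n$ grid, so there are fewer than $2n$ of them. □

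An *order* is a sequence $(v_0=0,v_1,\dots,v_d)$ of all the processors. A station *has this order* if its shape is the corresponding path. Until Lemma 7 we work with one order, rename $v_a$ as $a$, and consider only stations of this order. We use the coordinates
$$z_a=x_{a+1}-x_a\qquad(0\le a\le d-1).$$
By S1, the relation $\prec$ on these stations is the lexicographic order of $(z_0,\dots,z_{d-1})$.

For each $a$, divide the $n$ possible values of $z_a$ into $K$ nonempty consecutive groups of at most $2n/K$ values. The smallest closed interval containing a group is a *block*. A product of blocks, one for each coordinate, is a *box*. The $K^d$ boxes are disjoint. We shall twice use the following fact.

(4.2) For $\sigma\in\{+1,-1\}^l$, at most $lK^{l-1}$ lines parallel to $\sigma$ meet the grid $\{1,\dots,K\}^l$.

Indeed, the last grid point of such a line lies on one of $l$ faces of the grid.

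A station $x$ is *surrounded* if, for every $a\le d-2$ and all signs $\sigma_{a+1},\dots,\sigma_{d-1}$, there is a station $u$ such that

- $u$ agrees with $x$ in $z_0,\dots,z_a$, and
- for each $j>a$, $z_j(u)$ lies in a higher block than $z_j(x)$ if $\sigma_j=+1$, and in a lower block if $\sigma_j=-1$.

We call $u$ an *$(a,\sigma)$-witness* for $x$.

**Lemma 3.** *All but $O(n^d/K)$ stations of the order are surrounded.*

**proof of Lemma 3 :** Fix $a$, $\sigma$ and $z_0,\dots,z_a$, and put $l=d-1-a$. Consider the stations with these coordinates that have no $(a,\sigma)$-witness. Each gives a vector of block numbers in $\{1,\dots,K\}^l$. No two of these vectors differ by a nonzero multiple of $\sigma$, since one station would then be a witness for the other. By (4.2) there are at most $lK^{l-1}(2n/K)^l=O(n^l/K)$ such stations. Now sum over the $O(n^{a+1})$ choices for each $a$. □

Let $Q$ be a box. A triple $(i,j,b)$ with $j<b$ is a *wall* of $Q$ if $\{j,b\}\subset M_i(x)$ at some point of $Q$. Its *hyperplane* is
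$$z_j+\cdots+z_{b-1}=p_{ib}-p_{ij}. \tag{4.3}$$
The task $T_i$ is *bent* in $Q$ if $|M_i(x)|\ge3$ at some point of $Q$.

**Lemma 4.** *(i) If $(i,j,b)$ is a wall of $Q$ and $T_i$ is not bent in $Q$, then $M_i(x)=\{j,b\}$ at every point of $Q$ on the hyperplane (4.3).*

*(ii) Each task is bent in $O(K^{d-2})$ boxes.*

**proof of Lemma 4 :** (i) The intersection of $Q$ with the hyperplane is connected. In it, the condition $\{j,b\}\subset M_i(x)$ is closed and the condition $M_i(x)=\{j,b\}$ is open. These conditions are equivalent here, and they hold at some point.

(ii) If $j<k<b$ all belong to $M_i(x)$, then the sums $z_j+\cdots+z_{k-1}$ and $z_k+\cdots+z_{b-1}$ have prescribed values. The two sums involve disjoint sets of coordinates. Among products of blocks whose numbers lie on a line parallel to $(1,\dots,1)$, at most one contains a point with a prescribed sum. By (4.2), each of the two equations leaves a fraction $O(1/K)$ of the choices of its own blocks. □

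Let $\omega_a$ be the total length of the blocks of $Q$ for $z_{a+1},\dots,z_{d-1}$, with $\omega_{d-1}=0$. A *prefix* of length $a$, for $0\le a\le d-1$, is the vector $(z_0,\dots,z_{a-1})$ of a surrounded station in $Q$. Its *values* $t_1<\cdots<t_r$ are the values of $z_a$ at the surrounded stations of $Q$ with this prefix. Its *line* consists of the points $q(t)$ that have this prefix, have $z_a=t$, and have each later coordinate at the left end of its block. The next lemma expresses the forced waste.

**Lemma 5.** *For every prefix of length $a$ and every $s<r$, the following hold.*

*(i) $t_{s+1}-t_s>\omega_a$.*

*(ii) For every $b>a$ there is a wall $(i,j,b)$ of $Q$ with $j\le a$ whose hyperplane meets the line at a point $q(t)$ with $t_s\le t<t_{s+1}$.*

**proof of Lemma 5 :** Let $x,x'$ be surrounded stations in $Q$ with the given prefix and with $z_a(x)=t_s$, $z_a(x')=t_{s+1}$.

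(i) This is clear for $a=d-1$. Otherwise let $u$ be an $(a,\sigma)$-witness for $x$ with all signs $+1$, and $u'$ an $(a,-\sigma)$-witness for $x'$. Then $u\prec u'$, so $u_d\le u'_d$. This means
$$t_{s+1}-t_s\ \ge\ \sum_{j>a}\bigl(z_j(u)-z_j(u')\bigr)\ >\ \omega_a .$$

(ii) For $b=a+1$ take the task shared by $P_a$ and $P_{a+1}$ at $x$.

Let $b\ge a+2$. Put $\sigma_j=+1$ for $a<j<b$ and $\sigma_j=-1$ for $j\ge b$. Let $u$ be an $(a,\sigma)$-witness for $x$ and $u'$ an $(a,-\sigma)$-witness for $x'$. Again $u\prec u'$. By S2 there is a task $T_i$ with $b\in M_i(u')$ and $M_i(u)\ne\{b\}$.

In passing from $u'$ to $q(t_{s+1})$, the coordinates $z_0,\dots,z_a$ stay fixed, $z_{a+1},\dots,z_{b-1}$ increase strictly, and $z_b,\dots,z_{d-1}$ decrease strictly. Since $b-1>a$, every difference $x_b-x_k$ with $k\ne b$ increases strictly. The same holds in passing from $q(t_s)$ to $u$. So (2.2) gives
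$$M_i(q(t_{s+1}))=\{b\},\qquad b\notin M_i(q(t_s)).$$
Thus $b$ first enters $M_i(q(t))$ at some $t\in(t_s,t_{s+1})$. There it ties with a processor $j$ that was strictly preferred just before. The differences $x_b-x_k$ with $k>a$ are constant along the line, so $j\le a$. □

For each prefix, each $s<r$ and each $b>a$, fix one wall as in Lemma 5(ii), and say that it *serves* the value $t_s$. Its hyperplane meets the line only once, so a wall serves at most one value of each prefix.

Call $t_s$ *good* if $1<s<r$ and every wall $(i,j,b)$ serving it has $j=a$ and a task that is not bent in $Q$. A surrounded station is *good* if each of its coordinates is a good value of the preceding prefix.

**Lemma 6.** *All but $O(n^d/K+K^dn^{d-1})$ surrounded stations of the order are good.*

**proof of Lemma 6 :** Fix $Q$ and $a$. There are at most $(2n/K)^a$ prefixes of length $a$. Each value of a prefix accounts for at most $(2n/K)^{d-1-a}$ stations. A value can fail to be good in three ways.

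First, it may be $t_1$ or $t_r$. This accounts for $O(n^{d-1})$ stations of $Q$.

Second, it may be served by a wall of a bent task. Each task bent in $Q$ accounts in this way for $O((n/K)^{d-1})$ stations. By Lemma 4(ii), the total over all tasks and boxes is $O(n^d/K)$.

Third, it may be served by a wall $(i,j,b)$ with $j<a$. Suppose that this wall serves values of two prefixes which agree in $z_0,\dots,z_{j-1}$. The lines of both prefixes meet (4.3) inside $Q$, so their coordinates $z_j$ differ by at most $\omega_j$. By Lemma 5(i), applied with length $j$, these coordinates are equal. Hence the wall serves values of at most $n^{a-1}$ prefixes. There are $O(n)$ walls, so this case accounts for $O(n\cdot n^{a-1}\cdot n^{d-1-a})=O(n^{d-1})$ stations of $Q$.

Summing the first and third cases over the $K^d$ boxes proves the lemma. □

We now construct vertices. Let $g_a$ be the largest number of good values of a prefix of length $a$ in $Q$. Then $Q$ contains at most $\prod_ag_a$ good stations. If $Q$ contains none, put $V(Q)=\emptyset$.

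Otherwise fix, for each $a$, a prefix attaining $g_a$. For $b>a$, let $W_{ab}$ be the set of the $g_a$ walls $(i,a,b)$ serving its good values. Their hyperplanes are parallel and distinct.

For each $a$, choose a processor $b_a>a$ and a wall in $W_{ab_a}$. There are $d!\prod_ag_a$ such choices. The $d$ equations (4.3) form a triangular system, which has a unique solution.

This solution lies in $Q$, by backward induction on $a$. Suppose that $z_{a+1},\dots,z_{d-1}$ lie in their blocks, and that the chosen wall meets the line at $q(t)$ with $t_s\le t<t_{s+1}$. Then $t-\omega_a\le z_a\le t$. Lemma 5(i) gives $t_{s-1}<z_a<t_{s+1}$, so $z_a$ lies in its block.

By Lemma 4(i), at this solution the chosen tasks are shared exactly by the pairs $e_a=\{a,b_a\}$. These pairs form a spanning tree on the processors. By general position the solution is a vertex with this shape. Different choices give different vertices, because the shape determines every $b_a$ and the point then determines the walls.

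Let $V(Q)\subset Q$ be the set of these vertices. We have shown that
$$|V(Q)|\ \ge\ d!\cdot\#\{\text{good stations of } Q\}. \tag{4.4}$$
The order of $Q$ and the shape of a vertex of $V(Q)$ determine its *edge list* $(e_0,\dots,e_{d-1})$. We now restore the names of the processors and consider the boxes of all $d!$ orders together.

**Lemma 7.** *All but $O(K^{2d}n^{d-1})$ vertices belong to at most two of the sets $V(Q)$.*

**proof of Lemma 7 :** Fix two boxes $Q,Q'$ and a shape to which they give different edge lists. There are edges $e,f$ such that $e$ precedes $f$ for $Q$ and $f$ precedes $e$ for $Q'$. Orient these edges arbitrarily. Let $A_e,A_f$ be the sets of values taken by the differences along $e,f$ at the vertices of this shape in $V(Q)\cap V(Q')$.

Suppose that both sets have at least three elements, and let $e=e_a$ for $Q$. Three walls of one set $W_{ab}$ meet the line in three different intervals $[t_s,t_{s+1})$. By Lemma 5(i), the outer two meeting points are more than $\omega_a$ apart in $z_a$. Hence $\operatorname{diam}A_e>\omega_a$.

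On the other hand, the difference along $f$ is, up to sign, a sum of coordinates $z_j$ with $j>a$ of a point in $Q$. Therefore
$$\operatorname{diam}A_f\le\omega_a<\operatorname{diam}A_e .$$
The same argument for $Q'$ gives the opposite inequality, a contradiction.

So one of the two sets has at most two elements, and there are at most $2n^{d-1}$ vertices of this shape in $V(Q)\cap V(Q')$. Discard them for all pairs of boxes and all such shapes. This removes $O(K^{2d}n^{d-1})$ vertices.

A remaining vertex has the same edge list in all sets $V(Q)$ that contain it. For $a\le d-2$, the processor $v_a$ is the unique end of $e_a$ that lies on no later edge. So the list determines the order up to exchanging $v_{d-1}$ and $v_d$. The boxes of one order are disjoint, and the lemma follows. □

Every vertex lies in at most $d!$ of the sets $V(Q)$. Hence Lemma 7 and (2.3) give
$$\sum_Q|V(Q)|\le2\binom{n+d-1}{d}+O(K^{2d}n^{d-1}).$$
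By (4.4) and Lemmas 2, 3 and 6, the number of all stations is at most
$$\frac{2}{d!}\binom{n+d-1}{d}+O\!\left(\frac{n^d}{K}+K^{2d}n^{d-1}\right).$$
Taking $K=\lceil n^{1/(2d+1)}\rceil$ proves Theorem 2. □

## 5. Application of Theorems

We first make the two processes of [8] precise. A *state* is a point $x'$ together with an $x'$-simple partition $X'$.

An *equalizing path* is a family of states with $L_1=\cdots=L_d$. It starts with no task in the cone of $P_0$, lowers the common load continuously, and ends with an even partition. This is the outermost level of the induction in [8, section 4.2].

A *direct search* starts at the center $x'=0$ and uses two kinds of steps. Here we do not normalize $x'_0$.

- A *reassignment* replaces $X'$ by any $x'$-simple partition.
- A *move* decreases the coordinates of some processors that have maximum load in $X'$, by any amounts for which $X'$ remains simple.

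This covers the procedure of [8, section 5] whenever a cone is shrunk only while its processor remains most loaded. It also allows several cones to shrink together and ties to be resolved in any way. A long shrinkage that passes several tasks in turn counts as several moves and reassignments.

**Theorem 3.** *For $m=d+1\ge3$ and $n>d$ there is an instance with $n$ tasks in general position with the following properties. Every equalizing path passes through at least $N(m,n-d)$ vertices. No direct search reaches an even partition with fewer than $N(m,n-d)$ moves or fewer than $N(m,n-d)$ reassignments.*

**proof :** Take an instance with $n-d$ tasks and $N(m,n-d)$ stations. Multiply all $\mu_{i0}$ by a large constant, so that every station has $x_j<0$ for $j\ge1$. For each $j\ge1$, add a task with time $D$ on $P_j$ and much larger times elsewhere. This raises all levels by $D$. For large $D$, each of our stations then has $L_0<y(x)$. By S3 we may restore general position.

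Let $x$ be one of these stations, and put $y=y(x)$. All loads of its partition are at most $y$, so the optimum value of (2.1) is at most $y$.

An equalizing path starts above level $y$. Otherwise S1 gives $x'\le x$ at the start, and a task in the cone of $P_0$ at $x$ is also in that cone at $x'$. So the path passes level $y$, and there $x'=x$ by S1.

In a direct search that reaches an even partition, consider the first state whose loads are all at most $y$. We claim that $x'\ge x$ up to and including this state. This holds at the start. Suppose that some move is the first to violate it. After that move, every processor maximizing $x_j-x'_j$ has just been lowered, so its load in $X'$ exceeds $y$. This contradicts Lemma A1 of the Appendix.

At the state considered we therefore have $x'\ge x$. Since coordinates never increase, $x'_0=0$, and S1 gives $x'=x$. This is not the initial state, because $x\ne0$. It was produced by a reassignment, because moves do not change loads. So each station requires a move to it and a reassignment at it. □

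By Theorem 1, these processes need $\Omega(n^{m-1})$ steps in the worst case for each fixed $m$. The bound concerns these processes only. It does not cover bisection or steps that overshoot, and (2.1) itself can be solved in linear time for fixed $m$ by the method of Zemel [13].

Next consider a transportation problem [5] with $n$ sources of positive supply, sinks $0,\dots,d$, and unit costs $p_{ij}$ in general position. Sinks $1,\dots,d$ each demand $y$, and sink $0$ takes the rest.

**Corollary.** *For fixed $d\ge2$ and $n\to\infty$, the maximum number of linear pieces of the optimum cost, as a function of $y$, lies between $(1-o(1))\,n^d/(d^dd!)$ and $(2+o(1))\,n^d/(d!)^2$.*

**proof :** Define stations as before, with the amount received by a sink as its load. Lemma A1 holds with all $w_j=1$ and with $\eta_i$ the supply of source $i$. So S1–S3 hold, and section 4.2 applies unchanged. Lemma 1 also applies, with the same $p_{ij}$ as costs, supply $S_a$ for $T(a,b,s)$, and supply $D-R_b$ for the added sources. Indeed, its computation of the fractions uses only $0\le r_b\le R_b$.

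It remains to match stations with linear pieces. If the support of a feasible flow is disconnected, some component avoids sink $0$. Then $ky$ is a sum of supplies for some $1\le k\le d$, which happens for finitely many $y$ only. For any other feasible $y$, complementary slackness shows that the optimum dual solution $x$ is a station. Conversely, by S3 each station is optimum on an interval of $y$, where the cost has slope $\sum_{j\ge1}x_j$. By S1, different stations give different slopes. □

## 6. Conclusion

For fixed $m\ge3$, varying the speed of one processor can produce $\Theta(n^{m-1})$ different optimum trees in general position. On suitable instances, the equalizing path and the direct searches of section 5 must visit that many vertices. For $m=3$ every vertex can be a station, while for larger fixed $m$ at most a fraction $2/(m-1)!+o(1)$ can.

Two questions remain. For $m\ge4$ we have determined the leading constant only up to a factor $e^{m-1}$. Also, Theorem 2 assumes that $n$ is large for the given $m$, and it gives no estimate when $n$ and $m$ are comparable.

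## Appendix

We first prove a comparison of two simple partitions, and then derive S1–S3. The points in Lemma A1 need not be normalized.

**Lemma A1.** *Let $X$ be $x$-simple and $X'$ be $x'$-simple. Let $J$ be the set of processors maximizing $x_j-x'_j$, and put $w_j=e^{-x_j}$. Then*
$$\sum_{j\in J}w_jL_j(X')\le\sum_{j\in J}w_jL_j(X).$$
*The inequality is strict if $J$ omits a processor and the support of $X$ or of $X'$ connects all processors.*

**proof of Lemma A1 :** Let $I$ be the set of $i$ for which $M_i(x')$ meets $J$. For $i\in I$ we have $M_i(x)=M_i(x')\cap J$. With $\eta_i=\min_jw_j\mu_{ij}$, it follows that
$$\sum_{j\in J}w_jL_j(X')=\sum_{i\in I}\eta_i\sum_{j\in J}X'_{ij}\ \le\ \sum_{i\in I}\eta_i\ \le\ \sum_{i}\eta_i\sum_{j\in J}X_{ij}=\sum_{j\in J}w_jL_j(X).$$
Under the additional assumptions, some task is divided between $J$ and its complement. If this happens in $X'$, the first inequality is strict. If it happens in $X$, the task is not in $I$, and the second inequality is strict. □

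**proof of S1 :** Let $X$ be the partition of the station $x$. Its support is connected. Suppose that $L_j(X')\ge y(x)$ for all $j\ge1$ but $x'\not\ge x$. Then $0\notin J$, and the strict inequality of Lemma A1 contradicts the assumption on the loads. The other assertion follows by exchanging the two partitions. □

**proof of S2 :** Otherwise every task with a positive fraction on $P_c$ at $x'$ lies entirely on $P_c$ at $x$. Then $y(x')\le y(x)$, a contradiction. □

**proof of S3 :** The equations belonging to the edges of the tree determine $x$ as a continuous function of the $p_{ij}$. The inequalities belonging to the non-edges are strict, so the tree persists.

The fractions on its $n+d$ edges satisfy $n$ equations for the tasks and the $d$ equations $L_j=y$. Root the tree at $P_0$ and work up from the leaves. The equation of each node other than $P_0$ determines the fraction on the edge to its parent. So the fractions are continuous in $(\mu,y)$ and remain positive under small changes. □
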